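\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\EFO}{EFO}
\DeclareMathOperator{\BSPE}{BSPE}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ws}{\mathbf{w}}
\newcommand{\wtwo}{\mathbf{w}^{(2)}}
\newcommand{\eps}{\epsilon}
\newcommand{\Rtop}{R_{\mathrm{top}}}
\newcommand{\prob}[1]{\mathbf{Pr}\!\left[#1\right]}
\newcommand{\expect}[1]{\mathbf{E}\!\left[#1\right]}

\begin{document}

\title{\Large Biased Sampling and Profit Extraction for Multi-dimensional Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the prior-free approximation of the envy-free benchmark to
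agents with $d$-dimensional linear valuations. The benchmark may use
arbitrary menus of lotteries. We give an auction that is an
$O(\min\{d,\log n\})$-approximation for $n$ agents in every symmetric
downward-closed environment. This order is optimal already for $d$
digital goods. A second auction obtains a $1-\eps$ fraction of the
benchmark less $(d/\eps)^{O(d)}$ times the second highest value; for
large $d$, a factor $(d/\eps)^{\Omega(d)}$ is necessary in the worst
case. If the environment is also convex and the agents are i.i.d.\ with
values at most $H$, the second auction obtains a $1-\eps$ fraction of
the Bayesian optimal revenue less $(d/\eps)^{O(d)}H$. This holds for
any number of agents and any correlation among an agent's coordinates.
\end{abstract}

A seller who does not know the distribution of her customers'
preferences must learn about demand from the bids themselves.
\emph{Prior-free mechanism design} asks how much revenue this costs in
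the worst case. For agents who are described by a single number, the
cost is a constant factor under very general feasibility constraints.
This paper determines the order of the cost for agents who are
described by $d$ numbers.

There are $n\geq2$ agents. Agent $i$ has a private \emph{valuation}
$w_i\in\R^d$, and her utility for allocation $x_i\in\R^d$ and payment
$p_i\geq0$ is $w_i\cdot x_i-p_i$. The \emph{environment} is a nonempty
compact set $\X\subseteq(\R^d)^n$ of feasible lists of allocations. It
is \emph{symmetric} (closed under permuting the list) and
\emph{downward closed} (closed under replacing an entry by $0$). A
shorter list is feasible if it is feasible when padded with zeros. Let
$L$ be the set of allocations that a single agent can receive. A
valuation may be any vector with $w\cdot x\geq0$ on $L$. Passing to the
span of $L$ if necessary, we may assume that
$\|w\|=\max_{x\in L}|w\cdot x|$ is a norm on $\R^d$. We call
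$v_i=\|w_i\|$ the \emph{value} of agent $i$ and index the agents so
that $v_1\geq\dots\geq v_n$. The model includes additive or unit-demand
agents for $d$ kinds of items, with or without lotteries, under
arbitrary supply constraints. For $d=1$ it includes the downward-closed
permutation environments.

Performance is measured against the benchmark of \citet{HY11}. A
feasible outcome is \emph{envy free} if
$w_i\cdot x_i-p_i\geq\max\{0,\,w_i\cdot x_j-p_j\}$ for all $i$ and $j$,
and $\EFO(\ws)$ is the largest revenue of such an outcome. A mechanism
is a \emph{$\beta$-approximation} if its expected revenue is at least
$\EFO(\wtwo)/\beta$ on every profile $\ws$, where $\wtwo$ is $\ws$ with
$w_1$ scaled down to norm $v_2$.\footnote{For $d=1$ this is the usual
benchmark. Some such modification is needed because no mechanism can
compete with the value of a lone high bidder.} An envy-free outcome
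stays envy free when agents are deleted. In particular, the profile
$\ws_{-1}$ without agent~1 satisfies
\begin{equation}\label{e:drop}
\EFO(\ws_{-1})\geq\EFO(\wtwo)-v_2
\qquad\text{and}\qquad
\EFO(\ws_{-1})\geq\EFO(\ws)-v_1 .
\end{equation}

For $d=1$, \citet{HH12} generalized the auction of \citet{FGHK02} to an
$11$-approximation. Their auction draws a biased sample, so that the
remaining market is likely to dominate it pointwise, and then extracts
the sample's envy-free revenue from the market. \citet{DHH13} improved
the factor to $7.5$ and \citet{CGL15} to $6.51$; for a digital good the
optimal factor is $2.42$ \citep{CGL14}. \citet{DHH13} also treat a
common budget, and they identify preferences beyond the
single-dimensional linear model as the main open direction in the area.

For multi-dimensional agents and unlimited supply, random sampling
competes with any fixed class of pricings, at a loss that grows with
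the complexity of the class \citep{BBHM08}. The envy-free benchmark,
however, ranges over all menus, and simple menus can lose an unbounded
factor even in constant dimension \citep{BCKW10,HN13}. \citet{DHN14}
learn a near-optimal menu for a single buyer with values in $[1,H]$,
with bounds that depend on $H$. For arbitrary valuations in
combinatorial auctions, \citet{MV08} obtain a logarithmic fraction of
the optimal surplus without the highest agent. Their approach gives an
$O(\log n)$-approximation here. We know of no earlier bound for the
multi-dimensional benchmark that is independent of both the number of
agents and the range of their values.

We show that the best approximation factor, in the worst case over
environments, is $\Theta(\min\{d,\log n\})$
(Theorems~\ref{t:ratio} and~\ref{t:lower}).\footnote{All constants
hidden by asymptotic notation are absolute. We have not optimized them,
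and we do not improve the factor $6.51$ for $d=1$.} In every fixed
dimension, therefore, there is a constant approximation. When the
benchmark exceeds $(d/\eps)^{O(d)}v_2$, a $1-\eps$ fraction of it is
attainable (Theorem~\ref{t:large}). In convex environments this implies
a guarantee against the Bayesian optimal mechanism for every bounded
i.i.d.\ prior (Theorem~\ref{t:bayes}).

We follow the plan of \citet{HH12}, but both of its ingredients must be
replaced. Their profit extractor relies on sorting the agents, and in
two dimensions it may be that no agent dominates any other. We instead
match agents of the sample to \emph{nearby} agents of the market.
Distance is measured in a family of norms determined by the sample's
envy-free outcome, one for each scale of value. Smaller scales are
matched more precisely. This leaves more agents unmatched, but those
agents pay little, and the total loss does not depend on $n$.

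We begin with the extractor. An \emph{offer} is an allocation $x_j$
together with an \emph{ask} $q_j\geq0$. Given a list of offers whose
allocations are jointly feasible, the \emph{profit extractor} matches
agents to offers so as to maximize the sum of $w_i\cdot x_j-q_j$ over
the matched pairs. A matched agent pays the ask plus her
Vickrey--Clarke--Groves (VCG) payment in this matching problem.

\begin{lemma}[\citealp{L83}]\label{l:vcg}
For any fixed feasible list of offers, the profit extractor is dominant
strategy incentive compatible and individually rational, each winner
pays at least her ask, and the outcome is envy free.
\end{lemma}

Thus the extractor's revenue from a set of agents is also a lower bound
on their envy-free benchmark. The use of VCG matchings to assign agents
to the outcomes of other types is due to \citet{HKM11} and
\citet{BH11}. Part~\ref{i:robust} of the next lemma adapts the
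discounting argument of \citet{DW12} and \citet{RW15}. Throughout,
index $0$ denotes the null offer, with $x_0=0$ and $p_0=e_0=0$.

\begin{lemma}\label{l:extract}
Let $(x_j)_{j\in J}$ be feasible, let $J_0\subseteq J$, and let $\pi$
map $J_0$ injectively to the agents.
\begin{enumerate}
\item\label{i:uniform} If every ask is $q$ and $w_{\pi(j)}\cdot x_j>q$
for all $j\in J_0$, then the extractor's revenue is at least
$q|J_0|/2$.
\item\label{i:robust} Let $p_j,e_j\geq0$ and $\eta\in(0,1)$. Suppose
that for all $j\in J_0$ and $l\in J\cup\{0\}$,
\[
w_{\pi(j)}\cdot x_j-p_j\;\geq\;w_{\pi(j)}\cdot x_l-p_l-e_j-e_l .
\]
Then with asks $(1-\eta)p_j$ the extractor's revenue is at least
$(1-\eta)\big(\sum_{j\in J_0}p_j-\frac2\eta\sum_{j\in J}e_j\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part~\ref{i:uniform}, an optimal matching covers $j$ or $\pi(j)$ for
each $j\in J_0$, so it has at least $|J_0|/2$ edges.

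For part~\ref{i:robust}, let $f(j)$ be the offer, possibly null, that
the extractor gives to $\pi(j)$. From each unsold $j\in J_0$, follow
$j,f(j),f(f(j)),\dots$ until the sequence leaves $J_0$. A non-null
offer has at most one preimage under $f$, and an unsold offer has none.
These paths are therefore finite and share no offer but the null one.
Giving each offer $j\in J_0$ on a path to $\pi(j)$ yields another
matching. In it, the contribution of $\pi(j)$ to the objective has
increased by at least $\eta(p_j-p_{f(j)})-e_j-e_{f(j)}$. By optimality,
\[
\eta\sum\nolimits_{\text{paths}}(p_{\text{first}}-p_{\text{last}})
\leq2\sum\nolimits_{j\in J}e_j .
\]
The first offers are exactly the unsold offers of $J_0$. The last
offers are null or are distinct sold offers outside $J_0$. Hence the
sum of $p_j$ over sold offers is at least
$\sum_{J_0}p_j-\frac2\eta\sum_Je_j$.
\end{proof}

Next we replace pointwise dominance. Fix $H>0$ and write
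\[
A_s=2^{-s}H,\qquad B=\{w\in\R^d:\|w\|\leq H\}.
\]
The norms in which agents must be close will depend on the sample. The
following lemma gives one finite family of cells that serves all of
them.

\begin{lemma}\label{l:cells}
For each integer $s\geq0$ and each $\eps\in(0,1]$ there is a finite
family of compact sets, called \emph{$(s,\eps)$-cells}, with the
following properties.
\begin{enumerate}
\item Every closed convex set $K=-K$ with
$2^{-s}B\subseteq K\subseteq B$ is covered by at most $(17/\eps)^d$
cells $E$, each of which meets $K$ and satisfies
$E-E\subseteq\eps K$.
\item The number of unions of at most $(17/\eps)^d$ cells is at most
$\exp\big((s+1)(30/\eps)^{2d}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the standard volume argument, the unit ball of any norm on $\R^d$
contains an $r$-net of at most $(1+2/r)^d$ points. Let
$\rho=\eps2^{-s}/8$, and choose $G$ with $2B\subseteq G+\rho B$ and
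$|G|\leq(33\cdot2^s/\eps)^d$. The cells are the sets
$\conv(g_1,\dots,g_{5^d})+\rho B$ with each $g_i\in G$.

Given $K$, take a $\frac12$-net $Y$ and an $\frac\eps8$-net $Z$ of $K$
in the norm whose unit ball is $K$. Then $|Y|\leq5^d$ and
$|Z|\leq(17/\eps)^d$. Iterating $K\subseteq Y+\frac12K$ gives
$K\subseteq2\conv Y$. For $z\in Z$, the points of $z+\frac\eps4Y$ lie
in $2B$. Round each to a point of $G$ with error in $\rho B$, and let
$E_z$ be the cell they define. Then
\[
z+\tfrac\eps8K\;\subseteq\;z+\tfrac\eps4\conv Y\;\subseteq\;E_z
\;\subseteq\;z+\tfrac\eps4K+2\rho B\;\subseteq\;z+\tfrac\eps2K ,
\]
which proves the first property. The logarithm of the number of unions
is at most
\[
(17/\eps)^d\big(1+5^dd\ln(33\cdot2^s/\eps)\big)
\leq(17/\eps)^d\cdot5\cdot10^d(s+1)/\eps
\leq(s+1)(30/\eps)^{2d}.\qedhere
\]
\end{proof}

Now fix an integer $\sigma\geq0$ and precisions
$1\geq\eps_\sigma\geq\eps_{\sigma+1}\geq\dots>0$. For $s\geq\sigma$,
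let $\U_s$ consist of the sets $U_\sigma\cup\dots\cup U_s$ and their
complements, where each $U_t$ is a possibly empty union of at most
$(17/\eps_t)^d$ of the $(t,\eps_t)$-cells. By Lemma~\ref{l:cells},
\[
\ln|\U_s|\leq\Gamma_s:=2(s+1)^2(30/\eps_s)^{2d}.
\]
For a set of agents $P$, let $P(U)$ be the number whose valuations lie
in $U$. For $\gamma\in[0,1)$, the \emph{deficit} of a set of agents $Q$
with respect to $P$ is
\[
\Delta_\gamma(P,Q)=\sum_{s\geq\sigma}A_sD_s,
\qquad\text{where}\quad
D_s=\max_{U\in\U_s}\big((1-\gamma)P(U)-Q(U)\big)\geq0 .
\]
The deficit measures, in units of revenue, how far $Q$ is from
dominating $P$. For a biased partition it is bounded by the next lemma,
which takes the place of the probability of ruin calculation of
\citet{HH12}.

\begin{lemma}\label{l:ruin}
Fix the valuations $w_i$ and let $\theta>0$. If the random variables
$Z_i$ are independent and bounded, and $\expect{e^{\theta Z_i}}\leq1$,
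then
$\expect{\max_{U\in\U_s}\sum_{i:w_i\in U}Z_i}\leq\Gamma_s/\theta$.
\end{lemma}

\begin{proof}
Call the maximum $D$. By Jensen's inequality and independence,
\[
e^{\theta\expect D}\leq\expect{e^{\theta D}}
\leq\sum_{U\in\U_s}\prod_{i:w_i\in U}\expect{e^{\theta Z_i}}
\leq|\U_s|.\qedhere
\]
\end{proof}

Consider an envy-free outcome $(x_j,p_j)_{j\in P}$ for agents with
values at most $H$. Agent $j$ has \emph{level} $s$ if
$A_{s+1}<w_j\cdot x_j\leq A_s$. An agent with no level pays nothing.
Let $n_s$ be the number of agents of level $s$, let $R$ be the revenue
of the outcome, and let $\Rtop$ be the part of $R$ paid by agents of
levels $0,\dots,\sigma-1$.

\begin{lemma}\label{l:dominance}
For such an outcome, let $Q$ be a set of agents with values at most
$H$, and run the profit extractor on any set of agents containing $Q$.
\begin{enumerate}
\item\label{i:all} With the offers $(x_j,(1-\eta)p_j)$ for $j\in P$,
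its revenue is at least
\[
(1-\eta)\Big[(1-\gamma)(R-\Rtop)-\Delta_\gamma(P,Q)
-\tfrac2\eta\Big(\eps_\sigma R+2\sum_{s\geq\sigma}\eps_sA_sn_s\Big)\Big].
\]
\item\label{i:one} With the offers $(x_j,A_s/4)$ for the agents $j$ of
a single level $s\geq\sigma$, its revenue is at least
$A_sn_s/8-\Delta_0(P,Q)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~\ref{i:all}, define for each $s\geq\sigma$
\[
K_s=\{w\in B:|w\cdot x_l|\leq A_s+p_l\text{ for all }l\in P\}.
\]
This set contains $2^{-s}B$. It also contains the valuation of every
agent $j$ of level $s$, since envy freedom gives
$0\leq w_j\cdot x_l\leq w_j\cdot x_j-p_j+p_l\leq A_s+p_l$. Cover $K_s$
by $(s,\eps_s)$-cells as in Lemma~\ref{l:cells}. For each $j$ of level
$s$, choose a cell $E_j\ni w_j$ from this cover, and join $j$ to every
agent of $Q$ whose valuation lies in $E_j$.

We first find a valuable matching in this bipartite graph. For
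$\tau>0$, let $P_\tau$ be the set of agents of level at least $\sigma$
who pay more than $\tau$. It is empty if $\tau>A_\sigma$. If
$A_{s+1}<\tau\leq A_s$ with $s\geq\sigma$, its members have level at
most $s$. For any $Y\subseteq P_\tau$, the set
$U=\bigcup_{j\in Y}E_j$ then belongs to $\U_s$, so $Y$ has
\[
Q(U)\geq(1-\gamma)P(U)-D_s\geq|Y|-\gamma|P_\tau|-D_s
\]
neighbors. By the deficiency form of Hall's theorem, at least
$(1-\gamma)|P_\tau|-D_s$ members of $P_\tau$ can be matched. The
matchable sets form a matroid. The greedy algorithm, in decreasing
order of payment, therefore finds a single matchable set $J_0$ that
contains a maximum matchable subset of every $P_\tau$. Thus
\[
\sum_{j\in J_0}p_j=\int_0^\infty|J_0\cap P_\tau|\,d\tau
\geq(1-\gamma)(R-\Rtop)-\Delta_\gamma(P,Q).
\]

Let $\pi$ be the matching of $J_0$. If $j\in J_0$ has level $s$, then
$w_{\pi(j)}-w_j\in\eps_sK_s$, and so
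$|(w_{\pi(j)}-w_j)\cdot x_l|\leq\eps_s(A_s+p_l)$ for all
$l\in P\cup\{0\}$. Since $j$ has no envy,
\[
w_{\pi(j)}\cdot x_j-p_j\geq w_{\pi(j)}\cdot x_l-p_l
-\eps_s(2A_s+p_j+p_l).
\]
Now apply part~\ref{i:robust} of Lemma~\ref{l:extract}, with
$e_j=\eps_\sigma p_j+2\eps_sA_s$ if $j$ has level $s\geq\sigma$, and
$e_j=\eps_\sigma p_j$ otherwise.

For part~\ref{i:one}, take $\gamma=0$. Join an agent $j$ of level $s$
to every $i\in Q$ with $w_i\cdot x_j>A_{s+2}$. For a set $Y$ of agents
of level $s$, let
\[
K=\{w\in B:|w\cdot x_j|\leq A_{s+2}\text{ for all }j\in Y\}.
\]
Lemma~\ref{l:cells} gives a union $U\in\U_{s+2}$ of cells with
$K\subseteq U\subseteq2K$. Each $j\in Y$ has $w_j\cdot x_j>2A_{s+2}$,
so $w_j\notin U$. The complement of $U$ is in $\U_{s+2}$, so at least
$|Y|-D_{s+2}$ agents of $Q$ have valuations outside $U$. These
valuations lie in $B\setminus K$, so the agents are neighbors of $Y$.
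Hall's theorem gives a matching of size at least $n_s-D_{s+2}$. By
part~\ref{i:uniform} of Lemma~\ref{l:extract}, the revenue is at least
$A_{s+2}(n_s-D_{s+2})/2$.
\end{proof}

The first $O(d)$ levels may contain too few agents for the sample to
resemble the market. For these levels we use the VCG mechanism with a
random fee, an idea of \citet{MV08}. For a set of agents $P$, let
$W_P(q)$ be the maximum of $\sum_{i\in T}(w_i\cdot x_i-q)$ over sets of
winners $T\subseteq P$ and feasible allocations to them. The \emph{VCG
mechanism with fee $q$} chooses a maximizer, and charges each winner
$q$ plus her VCG payment for this objective. The VCG payments are
non-negative by downward closure.

\begin{lemma}[cf.\ \citealp{MV08}]\label{l:fee}
Let $M'$ be a set of agents $M$ with any one agent removed. The VCG
mechanism with fee $q$ obtains at least $W_{M'}(q)-W_{M'}(2q)$ from
$M$.
\end{lemma}

\begin{proof}
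Suppose that $m$ agents of $M'$ win and that together they contribute
$O$ to the objective. They pay at least $mq$, and the removed agent
pays at least $W_{M'}(q)-O$. Their allocations show that
$W_{M'}(2q)\geq O-mq$. Adding these inequalities gives the claim.
\end{proof}

We can now define the two auctions. Neither refers to cells or
precisions, which appear only in the analysis.

\begin{definition}[$\BSPE^*$]\label{d:star}
Let $\sigma=\min\{32d,\lceil\log_2n\rceil\}$.
\begin{enumerate}
\item\label{s:vickrey} With probability $1/4$, give agent~1 her
favorite allocation in $L$, charge her $v_2$, and stop.
\item Otherwise, place each agent independently in the sample $S$ with
probability $1/3$, and in the market $M$ with probability $2/3$. Reject
the sample. If it has no agent of positive value, stop.
\item Let $H$ be the highest value in $S$. Compute an optimal envy-free
outcome $(x_j,p_j)_{j\in S}$ for $S$, and the levels of its agents.
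\item Run one of the following on $M$, chosen uniformly at random.
\begin{enumerate}
\item The profit extractor with offers $(x_j,p_j/2)$ for $j\in S$.
\item The profit extractor with offers $(x_j,A_s/4)$ for the agents $j$
of level $s$, where $s\geq\sigma$ maximizes $A_sn_s$.
\item The VCG mechanism with fee $A_s$, for a uniformly random
$s\in\{1,\dots,\sigma+1\}$.
\end{enumerate}
\end{enumerate}
\end{definition}

\begin{definition}[$\BSPE_k$]\label{d:k}
Let $k\geq2$ be an integer.
\begin{enumerate}
\item Place each agent independently in the sample $S$ with probability
$1/k$, and otherwise in the market $M$. Reject the sample.
\item Let $P$ consist of $k-1$ copies of each agent of $S$. If $|P|>n$,
stop.
\item Compute an optimal envy-free outcome $(x_j,p_j)_{j\in P}$ for
$P$. Run the profit extractor on $M$ with the offers
$(x_j,(1-\frac1k)p_j)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Incentive Compatibility]
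For every outcome of their coin flips, $\BSPE^*$ and $\BSPE_k$ are
feasible, individually rational, and dominant strategy incentive
compatible.
\end{lemma}

\begin{proof}
Step~\ref{s:vickrey} of $\BSPE^*$ is a second-price auction for the
right to choose from $L$. In all other cases, agents of the sample
receive nothing whatever they report. Agents of the market face a VCG
mechanism over feasible outcomes whose parameters do not depend on
their reports.
\end{proof}

\begin{theorem}\label{t:ratio}
In every symmetric downward-closed environment with $n$ agents and
$d$-dimensional linear valuations, $\BSPE^*$ is an
$O(\min\{d,\log n\})$-approximation to $\EFO(\wtwo)$.
\end{theorem}

\begin{proof}
Assume $v_2>0$, since otherwise the benchmark is zero. Condition on the
event that the auction draws a sample with $1\in M$ and $2\in S$. This
event has probability $1/6$, and all expectations below are conditional
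on it. Then $H=v_2$ is fixed, and the other agents are still placed
independently. Let $M'=M\setminus\{1\}$. Write $\Rev_a$, $\Rev_b$ and
$\Rev_c$ for the expected revenues of the three branches given the
partition, and let $R$ be the optimal envy-free revenue of $S$.
Restricting the optimal envy-free outcome for $\ws_{-1}$ to $S$ gives
\begin{equation}\label{e:sample}
\expect R\geq\tfrac13\EFO(\ws_{-1}).
\end{equation}

We first bound $\Rtop$. As $W_{M'}(A_0)=0$, the bounds of
Lemma~\ref{l:fee} telescope to
$(\sigma+1)\Rev_c\geq W_{M'}(A_{\sigma+1})$. An agent $j$ counted in
$\Rtop$ has $w_j\cdot x_j>A_\sigma$, and hence
$p_j\leq2(w_j\cdot x_j-A_{\sigma+1})$. Therefore
$\Rtop\leq H+2W_{S\setminus\{2\}}(A_{\sigma+1})$. The function $W_P$ is
monotone in $P$, and $M'$ is stochastically larger than
$S\setminus\{2\}$, so
\begin{equation}\label{e:top}
\expect{\Rtop}\leq H+2(\sigma+1)\expect{\Rev_c}.
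\end{equation}

If $\sigma=\lceil\log_2n\rceil$, then
$R\leq\Rtop+nA_\sigma\leq\Rtop+H$. Otherwise $\sigma=32d$, and we set
$\eps_s=30\cdot2^{-s/(4d)}$ for $s\geq\sigma$. Using
$1-2^{-y}\geq y/2$ for $y\in[0,1]$, we have
\[
\eps_\sigma\leq\tfrac18,\qquad
\sum\nolimits_{s\geq\sigma}\eps_s\leq d,\qquad
\Gamma_s=2(s+1)^22^{s/2}.
\]
For $i\geq3$, let $Z_i=1$ if $i\in S$ and $Z_i=-1$ otherwise, so that
$\expect{2^{Z_i}}=1$. By Lemma~\ref{l:ruin}, with one added for
agent~2, the deficit $\Delta=\Delta_0(S,M')$ satisfies
\[
\expect\Delta\leq\sum\nolimits_{s\geq\sigma}2^{-s}H\,(1+\Gamma_s/\ln2)=O(H).
\]
Let $\Phi=\max_{s\geq\sigma}A_sn_s$. The two parts of
Lemma~\ref{l:dominance}, with $\eta=\frac12$ and $\gamma=0$, give
\[
R\leq4\Rev_a+2\Rtop+2\Delta+16d\,\Phi
\qquad\text{and}\qquad
\Phi\leq8\Rev_b+4\Delta .
\]
Together with \eqref{e:top}, both cases yield
\[
\expect R\leq O(\sigma)\cdot\big(\expect{\Rev_a+\Rev_b+\Rev_c}+v_2\big).
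\]
Payments are non-negative and Step~\ref{s:vickrey} earns $v_2$, so the
term in parentheses is at most a constant times the auction's
unconditional expected revenue. The theorem follows from
\eqref{e:drop} and \eqref{e:sample}.
\end{proof}

When no single agent is significant, all levels can be matched
precisely. We then use Lemma~\ref{l:dominance} twice, once to pass from
the whole population to the replicated sample and once to pass back to
the market.

\begin{theorem}\label{t:large}
In every symmetric downward-closed environment with $d$-dimensional
linear valuations, for every $k\geq75$ and every profile $\ws$, the
expected revenue of $\BSPE_k$ is at least
\[
(1-75/k)\EFO(\ws_{-1})-(dk)^{O(d)}\,v_2 .
\]
The same bound holds with $\EFO(\wtwo)$ in place of $\EFO(\ws_{-1})$.
\end{theorem}

\begin{proof}
Assume $v_2>0$. Take $H=v_2$, $\sigma=0$, $\eta=1/k$, $\gamma=2/k$, and
$\eps_s=k^{-2}(s+1)^{-2}$. Then $\Rtop=0$ and $\sum_s\eps_s\leq2/k^2$.

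Suppose that the outcome in Lemma~\ref{l:dominance} is an
\emph{optimal} envy-free outcome. Offer its allocations of level $s$ to
its own agents at ask $A_s/2$. By Lemma~\ref{l:vcg} and
part~\ref{i:uniform} of Lemma~\ref{l:extract}, the result is envy free
and has revenue at least $A_sn_s/4$. Hence $A_sn_s\leq4R$ for all $s$.
The last term in the brackets of Lemma~\ref{l:dominance} is then at
most $34R/k$, and the extractor obtains at least
\begin{equation}\label{e:transfer}
(1-37/k)R-\Delta_\gamma(P,Q).
\end{equation}

Condition on $1\in M$. Let $N'=\{2,\dots,n\}$ and
$M'=M\setminus\{1\}$, and let $P$ be the replicated sample. Put
$\Delta_1=\Delta_\gamma(N',P)$ and $\Delta_2=\Delta_\gamma(P,M')$.
Suppose that $|P|\leq n$. Apply \eqref{e:transfer} to the optimal
outcome for $N'$, with the extractor run on $P$. Since the extractor's
outcome is envy free,
$\EFO(P)\geq(1-37/k)\EFO(\ws_{-1})-\Delta_1$. A second application
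shows that the auction obtains at least $(1-37/k)\EFO(P)-\Delta_2$.
Because $\EFO(\ws_{-1})\leq nH$, the revenue is in all cases at least
\[
(1-74/k)\EFO(\ws_{-1})-\Delta_1-\Delta_2-nH\cdot\mathbf 1\{|P|>n\}.
\]

The size $|P|$ has mean at most $n-n/k$ and variance at most $kn$. By
Chebyshev's inequality, the last term has expectation at most $k^3H$.
Let $I_i$ indicate that $i\in S$. The contributions of agent $i\geq2$
to the differences that define $\Delta_1$ and $\Delta_2$ are,
respectively,
\[
Z_i=(1-\gamma)-(k-1)I_i
\qquad\text{and}\qquad
Z_i=(1-\gamma)(k-1)I_i-(1-I_i).
\]
In both cases $\expect{Z_i}\leq-1/k$ and $|Z_i|\leq k$. For
$\theta=k^{-3}$ it follows that
$\expect{e^{\theta Z_i}}\leq1-\theta/k+\theta^2k^2=1$. By
Lemma~\ref{l:ruin}, each deficit has expectation at most
\[
k^3H\sum_{s\geq0}2^{-s}\cdot2(s+1)^2\big(30k^2(s+1)^2\big)^{2d}
=(dk)^{O(d)}H ,
\]
where we used $\sum_s2^{-s}(s+1)^r=(O(r))^r$. Multiplying by
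$\prob{1\in M}=1-1/k$ proves the first claim. The second follows from
\eqref{e:drop}.
\end{proof}

\citet{HY11} justify their benchmark by relating it to Bayesian optimal
revenue through virtual values. No such description of optimal
mechanisms is available here, but the cells give a direct comparison.

\begin{theorem}\label{t:bayes}
Let the environment be symmetric, downward closed and convex, and let
$k\geq75$. Suppose that the $d$-dimensional valuations are drawn
i.i.d.\ from a distribution with $\|w\|\leq H$. Let $R$ be the expected
revenue of any Bayesian incentive compatible, interim individually
rational mechanism. Then the expected revenue of $\BSPE_k$ is at least
$(1-O(1/k))R-(dk)^{O(d)}H$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:large} and \eqref{e:drop}, it suffices to prove this
bound for $V=\expect{\EFO(\ws)}$. By randomly permuting the agents, we
may assume that the mechanism is symmetric, with interim rule
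$(x(w),p(w))$. Say that type $w$ has level $s$ if
$A_{s+1}<w\cdot x(w)\leq A_s$. By incentive compatibility, such a type
lies in
\[
K_s=\{u\in B:|u\cdot x(w')|\leq A_s+p(w')\text{ for all types }w'\}.
\]
Let $\eps_s=k^{-2}(s+1)^{-2}$. Use Lemma~\ref{l:cells} to partition the
types of level $s$ into at most $(17/\eps_s)^d$ classes $c$, each with
$c-c\subseteq\eps_sK_s$. Let $\mu_c$ be the expected number of agents
in $c$, and call $c$ \emph{heavy} if $\mu_c\geq36k^3(s+1)$. For a heavy
class, let $\bar x_c$ and $\bar p_c$ be the means of $x(w)$ and $p(w)$
given $w\in c$. A type of level $s$ pays at most $A_s$, so
\begin{equation}\label{e:heavy}
R\geq\sum_{c\text{ heavy}}\mu_c\bar p_c
\geq R-\sum_{s\geq0}(17/\eps_s)^d\,36k^3(s+1)A_s
=R-(dk)^{O(d)}H .
\end{equation}

We now build a feasible list of offers. A heavy class $c$ of level $s$
\emph{overflows} if it has more than
$r_c=\lfloor(1+1/k)\mu_c\rfloor$ members. Note that
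$r_c\geq(1+\frac1{2k})\mu_c$. Given that a fixed agent is in $c$, the
Chernoff bound shows that $c$ overflows with probability at most
$e^{-\mu_c/(12k^2)}\leq\eps_s2^{-s}$. Let $y_c$ be that agent's
conditional expected allocation when we count it as zero upon overflow.
Then every type $w$ satisfies
\begin{equation}\label{e:overflow}
0\leq w\cdot(\bar x_c-y_c)\leq\eps_sA_s .
\end{equation}
Run the mechanism once and create $r_c$ slots for each heavy class. If
the class does not overflow, place its members' allocations in
uniformly random distinct slots. Fill all other slots with zero, and
keep the first $\lfloor\mu_c\rfloor$ slots of each class. The resulting
list has at most $n$ entries and is feasible. A slot of class $c$ has
expectation $(\mu_c/r_c)y_c$, and $\mu_c/r_c\geq\alpha:=k/(k+1)$. By
convexity and downward closure, the list with $\lfloor\mu_c\rfloor$
copies of $\alpha y_c$ for each heavy $c$ is feasible. Price these
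copies at $\alpha\bar p_c$, and let $n_s$ be the number of copies of
level $s$.

On a random profile, match as many agents as possible to copies of
their own class. The expected number matched in a heavy class $c$ is at
least $\mu_c-1-\sqrt{\mu_c}\geq(1-1/k)\mu_c$. Let $w$ and $u$ be types
in a heavy class $c$ of level $s$. Then
$w\cdot x(u)>A_s/2-2\eps_sA_s$, so \eqref{e:overflow} gives
$w\cdot\alpha y_c>A_s/4$. Offering the copies of level $s$ at ask
$A_s/4$, we obtain $A_sn_s\leq16V$ from Lemma~\ref{l:vcg} and
part~\ref{i:uniform} of Lemma~\ref{l:extract}.

Moreover, for any type $u'$, the incentive constraint of $u$ implies
\[
w\cdot x(u)-p(u)\geq w\cdot x(u')-p(u')-\eps_s\big(2A_s+p(u)+p(u')\big).
\]
Individual rationality gives the same inequality for the null offer.
Average over $u$ in $c$ and $u'$ in any heavy class, and apply
\eqref{e:overflow}. This shows that the hypothesis of
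part~\ref{i:robust} of Lemma~\ref{l:extract} holds with
$e_j=3\eps_sA_s+\bar p_c/k^2$ for each copy $j$ of a class $c$ of level
$s$. These errors sum to at most $(96V+R)/k^2$. Taking $\eta=1/k$, and
recalling that the extractor is envy free, we get
\[
V\geq\Big(1-\frac1k\Big)\Big[\alpha\Big(1-\frac1k\Big)
\sum_{c\text{ heavy}}\mu_c\bar p_c-\frac{192V+2R}k\Big].
\]
Rearranging and using \eqref{e:heavy} completes the proof.
\end{proof}

It remains to show that the dependence on $d$ in
Theorems~\ref{t:ratio} and~\ref{t:large} is of the right order. We
combine the equal revenue argument of \citet{GHKSW06} with well
separated valuations, in the manner of \citet{BCKW10} and
\citet{DHN14}. The lower bounds apply to all mechanisms that are
incentive compatible and individually rational in expectation.

\begin{lemma}\label{l:lower}
Let $\X=L^n$ and $\delta\in(0,1)$. Suppose that valuations
$t_1,\dots,t_T$ and allocations $y_1,\dots,y_T\in L$ satisfy
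$\|t_a\|=t_a\cdot y_a=1$, and $t_a\cdot y_b\leq1-\delta$ for $a\neq b$.
Let $2\leq h\leq m\leq\min\{n,T\}$ be integers. There is a distribution
over profiles with values at most $h$ on which every mechanism has
expected revenue at most $m$, while
\[
\expect{\EFO(\wtwo)}\geq m\Big(1+\delta\big(\tfrac13\ln h-2\big)\Big).
\]
\end{lemma}

\begin{proof}
Each of $m$ agents independently draws a uniform direction $t_a$ and an
independent scale $v\in\{1,\dots,h\}$ with $\prob{v\geq j}=1/j$. Her
valuation is $vt_a$. The other agents have valuation zero.

Fix an agent's direction and the other agents' valuations. Let
$z_j\in[0,1]$ be the expectation of $t_a\cdot x$ for her allocation $x$
when her scale is $j$. Incentive compatibility and individual
rationality give her utility at least $z_1+\dots+z_{j-1}$ at scale $j$.
Her expected payment is therefore at most
$\sum_jz_j\big(j\,\prob{v=j}-\prob{v>j}\big)=z_h\leq1$.

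For the benchmark, let $\ell_a\geq1$ be the least scale in $\wtwo$
among the agents of direction $t_a$. Sell $y_a$ to these agents at
price $1-\delta+\delta\ell_a$. An agent of scale $v$ has utility at
least $(1-\delta)(v-1)$ for her own outcome, and at most
$(1-\delta)(v-1)$ for that of another direction. The outcome is thus
envy free. Each of the $m$ agents pays at least $1$, and one who is
alone in her direction pays $1+\delta(v-1)$. An agent is alone with
probability $(1-1/T)^{m-1}\geq1/e$, independently of the scales. Also,
$\expect v\geq\ln h$, and passing from $\ws$ to $\wtwo$ lowers one
scale by at most $h$. The expected revenue is therefore at least
$m+\delta\big(m(\ln h-1)/e-h\big)$, which implies the claim.
\end{proof}

\begin{theorem}\label{t:lower}
The following hold in environments with unlimited supply, $\X=L^n$.
\begin{enumerate}
\item\label{i:ratio} For $d$ goods and additive agents, or unit-demand
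agents with lotteries, every mechanism has approximation factor
$\Omega(\min\{d,\log n\})$.
\item\label{i:additive} Let $d$ exceed an absolute constant, let
$0<\eps\leq1/2$, and let $L=\{x\geq0:\|x\|_2\leq1\}$. For some $n$,
every mechanism that obtains $(1-\eps)\EFO(\wtwo)-Cv_2$ on all profiles
has $C\geq(d/\eps)^{\Omega(d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{i:ratio}, identical agents show that the factor is at
least one, so we may assume that $d$ and $n$ are large. Form
$r=\lfloor d/2\rfloor$ disjoint pairs of goods. A Hamming ball of
radius $r/4$ contains at most an $e^{-r/8}$ fraction of $\{0,1\}^r$.
Hence there are $T\geq e^{r/8}$ bundles, each with one good from every
pair, any two of which share at most $3r/4$ goods. Let $\chi_a$ be
their indicator vectors. For additive agents, $L=[0,1]^d$, and we take
$t_a=\chi_a/r$ and $y_a=\chi_a$. For unit-demand agents,
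$L=\{x\geq0:\|x\|_1\leq1\}$, and we take $t_a=\chi_a$ and
$y_a=\chi_a/r$. Apply Lemma~\ref{l:lower} with $\delta=1/4$ and
$h=m=\min\{n,T\}$.

For part~\ref{i:additive}, let $\delta=\frac18\sqrt{\eps/d}$. Let the
vectors $t_a=y_a$ form a maximal set of non-negative Euclidean unit
vectors with pairwise inner products at most $1-\delta$. The spherical
caps $\{u:u\cdot t_a>1-\delta\}$ cover the non-negative part of the
sphere, which has normalized measure $2^{-d}$. A cap of angular radius
$\phi\leq\pi/2$ has measure at most $\frac12\sin^{d-1}\phi$, and here
$\sin^2\phi\leq2\delta$. Therefore
\[
T\geq(8\delta)^{-(d-1)/2}=(d/\eps)^{(d-1)/4}.
\]
Take $n=m=T$ and $h=\lceil\sqrt T\rceil$. For large $d$,
\[
\delta\big(\tfrac13\ln h-2\big)
\geq\tfrac18\sqrt{\eps/d}\,\big(\tfrac{d-1}{24}\ln d-2\big)\geq4\eps .
\]
Lemma~\ref{l:lower} now gives
$T\geq(1-\eps)(1+4\eps)T-Ch\geq(1+\eps)T-Ch$. Hence
$C\geq\eps\sqrt T/2=(d/\eps)^{\Omega(d)}$.
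\end{proof}

\end{document}
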